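# Efficiency and the Limiting Variance Improvement in Linear Dirichlet Random Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing normal random effects by Dirichlet process random effects often shortens the credible intervals for fixed effects. We find the limiting size of this improvement in the linear model, and show that the shorter intervals are asymptotically valid. We assume a fixed number of bounded covariates with nonsingular limiting covariance, and iid disturbances (random effect plus error) with finite variance $\tau^2$ and finite Fisher information $\mathcal I$. No symmetry or further smoothness is needed. Under the conjugate Dirichlet model, the posterior of the slopes is asymptotically normal and efficient. The ratio of its variance to that of the normal model tends to $1/(\mathcal I\tau^2)$, which is less than one unless the disturbances are normal. For the intercept the ratio tends to infinity. If the normal–inverse gamma prior on the other parameters is kept, the results for the slopes also hold for every independent prior on the random effects distribution that has full weak support.

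# 1 Introduction

Consider the linear mixed model

$$Y=\mu\mathbf 1+X\beta+\psi+\varepsilon, \tag{1}$$

with intercept $\mu$, slopes $\beta\in\mathbb R^p$, normal errors $\varepsilon$ and random effects $\psi_1,\dots,\psi_n$. The $\psi_i$ are traditionally taken to be normal. When their distribution is instead given a Dirichlet process prior, data analyses have reported shorter credible intervals for the fixed effects (Gill and Casella 2009; Kyung, Gill and Casella 2010). One would like to know when this happens, how large the gain is, and whether the shorter intervals still cover.

Kyung, Gill and Casella (2009) took up the first question. They fixed the partition of the observations into subclusters and compared the posterior means of the error variance in the two models. As they note, their inequality is reversed when the data vector is a within-subcluster contrast. By continuity it is then reversed on an open set, so it cannot hold for almost all data vectors. Here we work with the full posterior, averaged over partitions, and answer all three questions in large samples.

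## 1.1 Background

The Dirichlet process is due to Ferguson (1973), and the partition form of its mixtures to Antoniak (1974) and Lo (1984). The benchmark for our problem comes from adaptive estimation. Stone (1975), for a center of symmetry, and Bickel (1982), for regression slopes, constructed estimators that do as well as if the shape of the error density were known, for all shapes with finite Fisher information. It is natural to ask whether a posterior that is in routine use does the same.

Consistency of mixture posteriors is well understood (Schwartz 1965; Ghosal, Ghosh and Ramamoorthi 1999; Amewou-Atisso *et al.* 2003). The preprint arXiv:2612.37389 proves it for normal location mixtures with an inverse gamma prior on the variance, assuming only Kullback–Leibler support and a logarithmic moment.

Asymptotic normality is more delicate. The general Bernstein–von Mises theorems of Castillo (2012) and Bickel and Kleijn (2012) require likelihood expansions that are uniform in the nuisance parameter. The closest result to ours is that of Chae, Kim and Kleijn (2019), who treat regression and mixed models with symmetric errors. Their Dirichlet mixture is symmetrized, its locations and scales are confined to compact sets, and the true density must belong to the resulting smooth class. Franssen, Nguyen and van der Vaart (2024) treat frailty and errors-in-variables mixtures, using Donsker and change of measure conditions. Rosa (2026) replaces the change of measure by an integration by parts in the parameter, with applications to white noise and histogram models. We know of no earlier theorem giving an efficient posterior for a standard mixture prior under a variance and a Fisher information assumption alone.

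## 1.2 Overview

Throughout, the covariates are bounded and nonsingular in the limit, $p$ is fixed, and the disturbances are iid with finite variance and finite Fisher information. Theorem 2 shows that the Dirichlet posterior of $\beta$, with all its moments, converges to the efficient normal limit. Theorem 3 gives the variance ratios. Theorem 4 shows that for the slopes no property of the Dirichlet process is needed beyond its support, provided the prior on the random effects distribution is independent of the other parameters. Theorem 5 covers balanced replicates with normal errors.

The proof uses no contraction rate and no Donsker condition. Since the normal kernel solves the heat equation, the marginal density of the residuals is nearly superharmonic. The identity that Stein (1981) used for superharmonic marginals then shows that the fitted score is asymptotically no longer than the true score. Consistency gives weak convergence of the fitted score, and the bound on its length makes the convergence strong. A permutation argument takes the place of sample splitting.

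Section 2 describes the models, Section 3 contains the results and their proofs, and Section 4 is a discussion.

# 2 Dirichlet Random Effects Models

## 2.1 Models and Assumptions

Write $u=\sigma^2$ for the error variance, so that $\varepsilon\mid u\sim N(0,uI)$. The *Dirichlet model* is (1) with

$$\psi_i\mid G\overset{iid}{\sim}G,\qquad G\mid u\sim\mathcal{DP}\big(m,N(0,cu)\big),\qquad(\mu,\beta)\mid u\sim N(0,vuI),\qquad u\sim\mathcal{IG}(a,b), \tag{2}$$

where $m,c,v,a,b$ are fixed positive numbers. This is model (18) of Kyung *et al.* (2009), with the intercept written separately. The *normal model* takes $\psi_i\mid u$ iid $N(0,cu)$ and the same prior on $(\mu,\beta,u)$. Subscripts $D$ and $N$ distinguish the two posteriors.

Neither model is assumed to be true. Let $x_i$ be the rows of $X$, and let $Z$ have rows $z_i=x_i-\bar x$.

**(A1)** The dimension $p$ is fixed, the $x_i$ are nonrandom and bounded uniformly in $i$ and $n$, and $Z'Z/n\to\Sigma$, which is positive definite.

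**(A2)** The data are $Y=X\beta_0+e$. The $e_i$ are iid from a distribution $F_0$ with finite variance $\tau^2$ and an absolutely continuous density $f_0$ such that $\mathcal I=\int (f_0')^2/f_0<\infty$.

In particular, (A2) holds if $e_i$ is a normal error plus an independent random effect having *any* distribution with finite variance.

Let $\ell=-f_0'/f_0$, and apply functions to vectors coordinatewise. We use the following standard consequences of (A2). The density $f_0$ is bounded, $\|f_0'\|_1\le\sqrt{\mathcal I}$, and $E\log f_0(e_1)$ is finite. For smooth $g$ with bounded derivative, $E\,g(e_1)\ell(e_1)=E\,g'(e_1)$. Finally, $\int(\sqrt{f_0(y+z)}-\sqrt{f_0(y)})^2dy\le\mathcal Iz^2/4$.

Below, $L$ is a bound for the $|z_i|$, $\phi$ is the standard normal density, and $n$ is sufficiently large. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

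## 2.2 The Marginal Density

Put

$$t=\beta-\beta_0,\qquad \nu=\mu+\bar x't,\qquad r=e-Zt .$$

Then (1) reads $r=\nu\mathbf 1+\psi+\varepsilon$. Given $(t,\nu,u,G)$, the model makes the $r_i$ iid with density

$$f(y)=\int u^{-1/2}\phi\big((y-\nu-\psi)/\sqrt u\big)\,G(d\psi).$$

Let $M(t,r)$ be the joint density of $(t,r)$ under (2). It is symmetric in the coordinates of $r$, and the posterior density of $t$ is proportional to $M(t,e-Zt)$. We write $E_{t,r}$ for conditional expectation given $(t,r)$ under (2). Plain $E$ and $P$ refer to (A2).

Write $\psi=A\eta$, where $A$ is the $n\times K$ incidence matrix of the subclusters and $\eta$ holds their $K$ distinct values. With $\kappa=a+(p+3)/2$,

$$M(t,r)=\sum_AC_A\iiint u^{-(n+K)/2-\kappa}e^{-S/u}\,du\,d\eta\,d\nu, \tag{3}$$

where the $C_A$ are constants and

$$S=B+\frac{|\eta|^2}{2c}+\frac{|r-\nu\mathbf 1-A\eta|^2}{2},\qquad B=b+\frac{|\beta_0+t|^2+(\nu-\bar x't)^2}{2v}.$$

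Integrating out $u$ leaves a mixture of the kernels $S^{-N}$, where $N=(n+K)/2+\kappa-1$. Since $S\ge b$, for fixed $n$ the first and second derivatives of $\log M$ are bounded. This justifies the differentiations under the integral sign below.

Finally, bounding the likelihood by $u^{-n/2}$ and integrating over the prior gives

$$M(t,r)\le (Cn/|t|^2)^{a+(n+p)/2}\qquad\text{for }|t|\ge n. \tag{4}$$

# 3 Comparing Posterior Variances

We first bound the Laplacian of $M$ and record two probabilistic lemmas. We then show that $M$ estimates the score $\ell$, derive the limiting posterior, and compare variances.

## 3.1 Superharmonicity

Let $w_j=\eta_j/\sqrt{cu}$, and let $K_0$ be the number of subclusters with $w_j^2\le2$. Only these central subclusters work against superharmonicity, and there are few of them whatever the data. The proof compares partitions that differ by one merger, a device also used by Miller and Harrison (2014).

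**Lemma 1** *For all $(t,r)$, we have $E_{t,r}K_0^2\le Cn^{2/3}$.*

**Proof:** Condition also on $(\nu,u)$, and take all expectations in this proof under the resulting posterior. Let $y_i=(r_i-\nu)/\sqrt u$, let $\alpha$ be the standard normal law, and let $J=[-\sqrt2,\sqrt2]$. For a set $D$ of indices put

$$L_D(w)=\prod_{i\in D}\phi(y_i-\sqrt c\,w),\qquad l_D=\int L_D\,d\alpha,\qquad p_D=L_D/l_D,\qquad q_D=\int_Jp_D\,d\alpha .$$

A partition $\mathcal C$ has probability $\Pr(\mathcal C)\propto\prod_{D\in\mathcal C}m\Gamma(|D|)l_D$. Given $\mathcal C$, the $w_j$ are independent with laws $p_D\,d\alpha$. These laws are normal with variance $1/(1+c|D|)$, so $p_D\le C\sqrt{|D|}$ on $J$.

Let $Q=\sum_{D\in\mathcal C}q_D$. By Cauchy–Schwarz,

$$Q^2\le\sum_D\int_Jp_D^2\,d\alpha+\sum_{D\ne D'}\int_Jp_Dp_{D'}\,d\alpha .$$

The first sum is at most $C\sum_Dq_D\sqrt{|D|}\le C\sqrt{nQ}$. For the second, let $\mathcal C''$ be obtained by merging $D$ and $D'$ into $D''$. Then

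$$\Pr(\mathcal C)\int_Jp_Dp_{D'}\,d\alpha=\Pr(\mathcal C'')\,m\,\frac{\Gamma(|D|)\Gamma(|D'|)}{\Gamma(|D''|)}\,q_{D''}.$$

Summed over the ordered splits of a block of size $k$, the gamma ratio gives $\sum_{j=1}^{k-1}k/\{j(k-j)\}\le2(1+\log n)$. Hence

$$EQ^2\le C\sqrt{nEQ}+2m(1+\log n)EQ .$$

Since $EQ\le(EQ^2)^{1/2}$, this gives $EQ^2\le Cn^{2/3}$. Finally, $EK_0^2\le EQ^2+EQ$. $\square$

Let $\Delta$ be the Laplacian in $r$, and put $\Psi(t,r)=E_{t,r}(K/u+B/u^2)$.

**Lemma 2** *For all $(t,r)$,*

$$\Delta M/M\le Cn^{2/3}-\Psi\qquad\text{and}\qquad|\nabla_t\log M|^2\le C\Psi .$$

**Proof:** With $R=B+|\eta|^2/(2c)$, differentiation gives

$$\frac{\Delta S^{-N}}{S^{-N}}=(2N+2-n)\frac NS-2R\,\frac{N(N+1)}{S^2}.$$

Given the other variables, $u\sim\mathcal{IG}(N,S)$. So $N/S$ and $N(N+1)/S^2$ are the conditional means of $1/u$ and $1/u^2$. As $2N+2-n=2\kappa+K$,

$$\frac{\Delta M}{M}=E_{t,r}\left[\frac{2\kappa+\sum_j(1-w_j^2)}{u}-\frac{2B}{u^2}\right]. \tag{5}$$

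Now $\sum_j(1-w_j^2)\le2K_0-K$, $B\ge b$, and $2(\kappa+K_0)/u-b/u^2\le(\kappa+K_0)^2/b$. The first claim follows from Lemma 1. The second holds because $\nabla_t\log M=-E_{t,r}(\nabla_tB/u)$ and $|\nabla_tB|^2\le CB$. $\square$

## 3.2 Permutations and Consistency

The fitted score is a symmetric function of the residuals, so it cannot line up with the covariates by much. The next lemma makes this precise.

**Lemma 3** *(i) Let $y$ be an exchangeable random vector with $|y|\le1$. Let $z_i\in\mathbb R^p$, one for each coordinate, have norm at most $L$ and mean $\bar z$. Then*

$$\Pr\Big(\Big|\sum_i(z_i-\bar z)y_i\Big|>x\Big)\le Ce^{-x^2/C}.$$

*(ii) Let $q:\mathbb R^n\to\mathbb R^n$ be measurable, commute with permutations of the coordinates, and satisfy $|q|\le1$. Then, with $C$ not depending on $q$, $t$ or $x$,*

$$P\big(|Z'q(e-Zt)|>x\big)\le C\exp(Cn|t|^2-x^2/C).$$

**Proof:** (i) We may fix $y$ and permute the $z_i$ uniformly. By treating coordinates and signs separately, we may also take $p=1$ and all $y_i\ge0$. A uniformly permuted vector is negatively associated (Joag-Dev and Proschan 1983). In particular, the mean of a product of nonnegative functions of its separate coordinates, all increasing or all decreasing, is at most the product of their means. By Hoeffding's lemma, the moment generating function of the sum at $\theta$ is therefore at most $e^{\theta^2L^2/2}$.

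(ii) Since $|Z'q|\le L\sqrt n$, we may assume that $|t|$ is below a small constant. The $r_i=e_i-z_i't$ are independent with densities $f_i=f_0(\cdot+z_i't)$, and

$$\chi_i=\int(\sqrt{f_i}-\sqrt{f_0})^2\le C|t|^2 .$$

Let $D=\{i:f_i(r_i)>4f_0(r_i)\}$. Then $\epsilon_i=P(i\in D)\le4\chi_i$. Let $g_i$ be the density of $r_i$ given $i\notin D$. Integrating $f_i^2/f_0=(f_i-f_0)^2/f_0+2f_i-f_0$ over $\{f_i\le4f_0\}$ gives

$$(1-\epsilon_i)^2\int g_i^2/f_0\le9\chi_i+2(1-\epsilon_i)-(1-\epsilon_i/4)\le1+9\chi_i .$$

So $\int g_i^2/f_0\le e^{C|t|^2}$.

Condition on $D$ and $(r_i)_{i\in D}$. Let $T=\sum_{i\notin D}(z_i-\tilde z)q_i$, where $\tilde z$ is the mean of the $z_i$ outside $D$. If the remaining $r_i$ were iid $f_0$, part (i) would apply to $T$. They have densities $g_i$ instead, so Cauchy–Schwarz gives

$$P(|T|>x)\le C\exp(Cn|t|^2-x^2/C).$$

Since $\sum z_i=0$, we have $|\sum_{i\notin D}z_i|\le L\min(|D|,n-|D|)$, and therefore $|Z'q-T|\le2L\sqrt{|D|}$. The bound $Ee^{|D|}\le e^{Cn|t|^2}$ completes the proof. $\square$

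We will need a fractional power of the posterior. Such powers are familiar from consistency theory (Walker and Hjort 2001), and here they are only a tool of the proof. Fix $0<\lambda\le1$ and $k\ge0$. Put $h=\sqrt n\,t$ and $[h]=(1+|h|^2)^{1/2}$, and define

$$\rho(h)=\frac{[h]^kM(t,e-Zt)^\lambda}{W},\qquad W=\int[h]^kM(t,e-Zt)^\lambda\,dh .$$

The integral is finite by (4). Angle brackets $\langle\cdot\rangle$ denote averages under $\rho$.

For a set $U$ of parameter values, define $M_U$ and $W_U$ in the same way, with the prior restricted to $U$ and not renormalized. Then $W_U\le W\le W_U+W_{U^c}$.

The proof of the next lemma follows Schwartz (1965), with histogram tests in the manner of Barron, Schervish and Wasserman (1999).

**Lemma 4** *For $\epsilon>0$ let $U=\{|t|\le\epsilon,\ \|f-f_0\|_1\le\epsilon\}$. Then $W_{U^c}/W\to0$ in probability.*

**Proof:** Let $\mathcal L_0=\prod_if_0(e_i)$. We show that, with probability tending to one, $W/\mathcal L_0^\lambda\ge e^{-\gamma n}$ for any given $\gamma>0$, while $W_{U^c}/\mathcal L_0^\lambda\le e^{-\gamma_0n}$ for some $\gamma_0>0$.

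*Lower bound.* Let $f_u$ be the convolution of $f_0$ with $N(0,u)$. On an interval $J$ of length $\sqrt u$ we have $f_u\ge\phi(1)F_0(J)/\sqrt u$. Summing over a partition into such intervals gives

$$E\big[\{(1+e_1^2)f_u(e_1)\}^{-1}\big]\le C\qquad\text{for }u\le1 .$$

Hence $\log^+\{f_0(e_1)/f_u(e_1)\}$ is uniformly integrable, and it tends to zero with $u$. Choose $u_1$ with $E\log f_{u_1}(e_1)>E\log f_0(e_1)-\gamma/2$.

The function $\log f(y)$ is jointly continuous in $(y,\nu,u,G)$, with the weak topology on $G$. For $(\nu,u,G)$ near $(0,u_1,F_0)$ it is at least $-C(1+y^2)$. By monotone convergence, there are a neighborhood $\mathcal N$ of this point and a $\delta>0$ such that

$$g(y)=\inf\{\log f(y'):|y'-y|\le L\delta,\ (\nu,u,G)\in\mathcal N\}$$

satisfies $Eg(e_1)>E\log f_0(e_1)-\gamma/2$. For each $u$, the prior on $G$ has full weak support. Hence $M(t,e-Zt)\ge C^{-1}\exp\sum_ig(e_i)$ for all $|t|\le\delta$. The law of large numbers gives the lower bound.

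*Upper bound.* By (4), the region $|t|>n$ contributes at most $e^{-(n\log n)/C}$ to $W_{U^c}$. This is negligible, because $n^{-1}\log\mathcal L_0$ converges. By Jensen's inequality, the region $|t|\le n$ contributes at most

$$n^C\Big(\int M_{U^c}(t,e-Zt)\,dt\Big)^\lambda .$$

Let $P_{t,f}$ be the law of $e=Zt+r$ when the $r_i$ are iid $f$. For any event $\Omega$, the mean of $1_\Omega\int M_{U^c}\,dt/\mathcal L_0$ is at most the prior integral of $P_{t,f}(\Omega)$ over $U^c$. The prior probability of $u<n^{-5/4}$ is at most $Ce^{-bn^{5/4}/2}$. By Markov's inequality, it therefore suffices to find $\Omega$ with $P(\Omega)\to1$ and $P_{t,f}(\Omega)\le Ce^{-n/C}$ on $U^c\cap\{u\ge n^{-5/4}\}$.

Let $\epsilon'=\min\{\epsilon,\epsilon/(16L\sqrt{\mathcal I})\}$. Take a $1/n$-net of $\{|t|\le\epsilon'\}$ with $O(n^p)$ points. Cover $[-\log n,\log n]$ by consecutive cells of length $n^{-3/4}$. Let $\Omega$ be the event that $|e|^2\le 2nEe_1^2$, that $|Z'e|\le n^{2/3}$, and that

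$$\frac1n\#\{i:e_i-z_i't'\in D\}\ge F_0(D)-\epsilon/8$$

for every net point $t'$ and every union $D$ of cells. There are $e^{o(n)}$ pairs $(t',D)$, and for each the left side has mean at least $F_0(D)-\epsilon/16$. So $P(\Omega)\to1$ by the inequalities of Hoeffding and Chebyshev.

Suppose first that $|t|>\epsilon'$. On $\Omega$, the vector $r=e-Zt$ satisfies $|Z'r|\ge n|t|/C$ and $|r|\le C\sqrt n|t|$. Lemma 3(i), applied to $r/|r|$, gives $P_{t,f}(\Omega)\le Ce^{-n/C}$.

Suppose next that $|t|\le\epsilon'$, so that $\|f-f_0\|_1>\epsilon$. Since $\|f'\|_1\le u^{-1/2}\le n^{5/8}$, the function $f_0-f$ is within $O(n^{-1/8})$ in $L^1$ of its cell averages. Let $D$ be the union of the cells on which $f_0$ has more mass than $f$. Then $\int_Df\le F_0(D)-\epsilon/2+o(1)$. For the net point $t'$ nearest to $t$,

$$P_{t,f}(e_i-z_i't'\in D)\le\int_Df+O(n^{-3/8}).$$

Hoeffding's inequality gives the required bound. $\square$

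## 3.3 A Score Theorem

Define the fitted score $s=-\nabla_r\log M(t,r)$, evaluated at $r=e-Zt$.

**Theorem 1** *Under (A1) and (A2), for fixed $0<\lambda\le1$ and $k\ge0$,*

$$(1-\lambda)\,E\langle|s-\ell(e)|^2\rangle+E\langle\Psi\rangle=o(n).$$

**Proof:** Write $\ell$ for $\ell(e)$, and let $\bar s=\langle s\rangle=-\lambda^{-1}\nabla_e\log W$. We have $\nabla_e\rho=-\lambda(s-\bar s)\rho$ and $\operatorname{div}s=|s|^2-\Delta M/M$. Integration by parts in $e$ gives

$$E\,\bar s'\ell=E\operatorname{div}\bar s=E|\bar s|^2+(1-\lambda)E\langle|s-\bar s|^2\rangle-E\langle\Delta M/M\rangle .$$

By Lemma 2, this rearranges to

$$E|\bar s-\ell|^2+(1-\lambda)E\langle|s-\bar s|^2\rangle+E\langle\Psi\rangle\le E(\ell-\bar s)'\ell+Cn^{2/3}. \tag{6}$$

Since $E|\ell|^2=n\mathcal I$, Cauchy–Schwarz gives $E|\bar s-\ell|^2=O(n)$. Also $\langle|s-\ell|^2\rangle=|\bar s-\ell|^2+\langle|s-\bar s|^2\rangle$. So it remains to prove that $E(\ell-\bar s)'\ell=o(n)$.

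Let $\epsilon_n\to0$ so slowly that the corresponding sets $U$ in Lemma 4 satisfy $W_U/W\to1$ in probability. Fix $i$ and the other disturbances $e_{-i}$. As a function of $y=e_i$, the quantity $M_U(t,e-Zt)$ is a constant times $\hat f_t(y-z_i't)$, where $\hat f_t$ is a mixture of densities allowed in $U$. Thus $\|\hat f_t(\cdot-z_i't)-f_0\|_1\le C\epsilon_n$ for $|t|\le\epsilon_n$.

It follows that $W_U=c_i(e_{-i})H_i(e_i)$, where $H_i$ is an average over $t$ of the functions $\hat f_t(\cdot-z_i't)^\lambda$. Jensen's inequality and $|x^\lambda-y^\lambda|^{1/\lambda}\le|x-y|$ give

$$\int|H_i-f_0^\lambda|^{1/\lambda}\le C\epsilon_n\qquad\text{for every }e_{-i}.$$

Consequently

$$\Theta_i=\lambda^{-1}\log\{W/c_i(e_{-i})\}-\log f_0(e_i)\longrightarrow0$$

in probability, uniformly in $i$. Note that $\partial\Theta_i/\partial e_i=\ell(e_i)-\bar s_i$.

Let $J$ be a compact interval on which $f_0>0$. Independently of $e$, draw $i$ uniformly from $\{1,\dots,n\}$, and draw $y,y'$ independently and uniformly from $J$. The difference of the values of $\Theta_i$ at $e_i=y'$ and $e_i=y$ is

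$$\int_y^{y'}\{\ell(e_i)-\bar s_i\}\,de_i .$$

Since $f_0$ is bounded below on $J$, this difference tends to zero in probability, and it is bounded in mean square because $E|\bar s-\ell|^2=O(n)$. So it tends to zero in mean.

Now put

$$\omega_n(y)=\frac1n\sum_iE\{\ell(e_i)-\bar s_i\mid e_i=y\}.$$

This sequence is bounded in $L^2(F_0)$, and we have shown that $\int_y^{y'}\omega_n\to0$ in $L^1(J\times J)$. Every weak limit point of $\omega_n$ therefore vanishes almost everywhere on every such $J$. Hence $\omega_n\to0$ weakly in $L^2(F_0)$, and $n^{-1}E(\ell-\bar s)'\ell=\int\omega_n\ell\,dF_0\to0$. $\square$

## 3.4 The Limiting Posterior

At $\lambda=1$, Theorem 1 gives no bound on $s$. We therefore work at some $\lambda<1$ and return to the actual posterior through the Sobolev inequality. Let

$$V=\mathcal I\Sigma,\qquad\zeta_n=n^{-1/2}Z'\ell(e).$$

By the Lindeberg theorem, $\zeta_n$ converges in distribution to $N(0,V)$.

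**Theorem 2** *Assume (A1) and (A2). Let $\pi_n$ be the posterior density of $h=\sqrt n(\beta-\beta_0)$ in the Dirichlet model (2), and let $\varphi_n$ be the $N(V^{-1}\zeta_n,V^{-1})$ density. Then, for every $j\ge0$,*

$$\int(1+|h|)^j\,|\pi_n(h)-\varphi_n(h)|\,dh\longrightarrow0\quad\text{in probability.}$$

**Proof:** Take $\lambda=p/(p+1)$ and $k=j+1$. Let $\Lambda(h)=\log M(t,e-Zt)$, so that $\pi_n\propto e^\Lambda$ and

$$\nabla\Lambda=n^{-1/2}(Z's+\nabla_t\log M).$$

Define the finite random variable

$$T_n=\big\langle[h]^{-1}|\nabla\Lambda-\zeta_n+Vh|\big\rangle .$$

Since $1/\lambda=(p+1)/p$, the Sobolev space $W^{1,1}(\mathbb R^p)$ embeds continuously in $L^{1/\lambda}$. Also

$$\nabla\frac{\rho}{[h]}=\frac{\rho}{[h]}\left(\frac{jh}{[h]^2}+\lambda\nabla\Lambda\right), \tag{7}$$

and therefore

$$\|\rho/[h]\|_{1/\lambda}\le C(1+|\zeta_n|+T_n). \tag{8}$$

*Step 1: $T_n\to0$ in probability.* By Lemma 4, $E\langle|t|\wedge1\rangle\to0$. Choose smooth compactly supported functions $g_n\to\ell$ in $L^2(F_0)$, so slowly that

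$$\|g_n\|_{C^2}^2\big(n^{-1/2}+E\langle|t|\wedge1\rangle\big)\to0 .$$

Write $\nabla\Lambda$ as the sum of $n^{-1/2}\nabla_t\log M$, $\;n^{-1/2}Z'g_n(r)$ and $n^{-1/2}Z'\{s-g_n(r)\}$. The first term contributes $o_P(1)$ to $T_n$, by Lemma 2 and Theorem 1.

For the second term, Taylor's formula gives, uniformly in $h$,

$$n^{-1/2}Z'g_n(r)=n^{-1/2}Z'g_n(e)-\frac1n\sum_iz_iz_i'g_n'(e_i)\,h+O\big(\|g_n\|_{C^2}\,|h|\,(|t|\wedge1)\big).$$

Since $\sum z_i=0$, the first expression on the right is $\zeta_n+o_P(1)$. Since $Eg_n'(e_1)=Eg_n(e_1)\ell(e_1)\to\mathcal I$, the matrix multiplying $h$ is $V+o_P(1)$. Hence

$$\big\langle[h]^{-1}|n^{-1/2}Z'g_n(r)-\zeta_n+Vh|\big\rangle=o_P(1).$$

For the third term, let $\delta(h)=n^{-1/2}|s-g_n(r)|$. By Theorem 1 and the choice of $g_n$, we have $E\langle\delta^2\rangle\to0$. For fixed $t$, let $q(r)$ be the unit vector in the direction of $s-g_n(r)$, or zero if that vector vanishes. It commutes with permutations, because $M(t,\cdot)$ is symmetric. By Lemma 3(ii), if $C_1$ is large enough then

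$$\xi(h)=\big(|Z'q(e-Zt)|-C_1|h|\big)_+$$

has each of its moments bounded uniformly in $h$ and $n$. As $[h]^{-p-1}$ is integrable, Fubini's theorem gives $\|\xi^2/[h]\|_{p+1}=O_P(1)$.

The third term has norm at most $\delta(C_1|h|+\xi)$. By the Cauchy–Schwarz and Hölder inequalities,

$$\Big\langle\frac{\delta\xi}{[h]}\Big\rangle^2\le\langle\delta^2\rangle\,\Big\|\frac{\rho}{[h]}\Big\|_{1/\lambda}\Big\|\frac{\xi^2}{[h]}\Big\|_{p+1}.$$

Collecting the three terms and using (8), we obtain $T_n\le o_P(1)(1+T_n)^{1/2}$. Thus $T_n\to0$ in probability.

*Step 2: from $T_n$ to the posterior.* This step is deterministic. Since $\zeta_n$ is tight, a subsequence argument shows that it suffices to prove the conclusion along sequences with $T_n\to0$ and $\zeta_n\to\zeta$. Write $\rho_n$ for $\rho$. Let $\rho_\infty$ be the probability density proportional to $[h]^k\exp\{\lambda(\zeta'h-h'Vh/2)\}$. Then

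$$\int[h]^{-1}\,|\nabla\rho_n-\rho_n\nabla\log\rho_\infty|\,dh\to0. \tag{9}$$

For $R\ge1$, consider the vector field $h/(R^2+|h|^2)$. Its norm is at most $\min(1/[h],1/R)$, and its divergence is $O(R^{-2})$. Take its inner product with $\nabla\rho_n$ and integrate by parts. Since $\nabla\log\rho_\infty=-\lambda Vh+O(1)$, (9) gives

$$\limsup_n\int\frac{h'Vh}{R^2+|h|^2}\,\rho_n\,dh\le\frac CR .$$

So the $\rho_n$ are tight. By (9) and the Poincaré inequality, on each ball $\rho_n/\rho_\infty$ is within $o(1)$ of a constant in $L^1$. Together with tightness, this gives $\rho_n\to\rho_\infty$ in $L^1$.

The function $[h]^{-1}\nabla\log\rho_\infty$ is bounded. So (9) now shows that $\rho_n/[h]\to\rho_\infty/[h]$ in $W^{1,1}$, and hence in $L^{1/\lambda}$. Raising both sides to the power $1/\lambda$, we find constants $c_n$ and $c_\infty>0$ with

$$\int[h]^{j/\lambda}\,|c_n\pi_n-c_\infty\varphi|\,dh\to0,$$

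where $\varphi$ is the $N(V^{-1}\zeta,V^{-1})$ density. Both $\pi_n$ and $\varphi$ integrate to one, so $c_n\to c_\infty$. Since $j/\lambda\ge j$, the theorem follows. $\square$

**Corollary 1** *Under (A1) and (A2), the Dirichlet posterior mean $\hat\beta$ satisfies $\sqrt n(\hat\beta-\beta_0)\to N(0,V^{-1})$ in distribution, and $n\operatorname{Var}_D(\beta\mid Y)\to V^{-1}$ in probability. The coverage of an equal-tailed credible interval for any nonzero linear function of $\beta$ converges to its nominal level.*

**Proof:** Apply Theorem 2 with $j=2$, and use the limit law of $\zeta_n$. $\square$

The matrix $V^{-1}$ is the information bound for $\beta$ in the parametric model where $f_0$ is known up to location. So the Dirichlet posterior is adaptive in the sense of Stone and Bickel.

## 3.5 Variance Comparison

**Theorem 3** *Assume (A1) and (A2).*

*(i) For every nonzero $l\in\mathbb R^p$,*

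$$\frac{\operatorname{Var}_D(l'\beta\mid Y)}{\operatorname{Var}_N(l'\beta\mid Y)}\longrightarrow\frac1{\mathcal I\tau^2}\quad\text{in probability.}$$

*The limit is at most one, with equality if and only if $f_0$ is normal.*

*(ii) $\operatorname{Var}_D(\mu\mid Y)/\operatorname{Var}_N(\mu\mid Y)\to\infty$ in probability. This holds also when there are no covariates.*

**Proof:** Let $\tilde X=(\mathbf 1,X)$. In the normal model, the posterior covariance of $(\mu,\beta)$ is

$$E_N\{(1+c)u\mid Y\}\,\{\tilde X'\tilde X+(1+c)v^{-1}I\}^{-1}.$$

The first factor is the least squares residual sum of squares plus $O_P(1)$, divided by $n+2a-2$, so it tends to $\tau^2$. Hence $n\operatorname{Var}_N(\beta\mid Y)\to\tau^2\Sigma^{-1}$ and $\operatorname{Var}_N(\mu\mid Y)=O_P(1/n)$.

The limit in (i) now follows from Corollary 1. Since $E\{(e_1-Ee_1)\ell(e_1)\}=1$, Cauchy–Schwarz gives $\mathcal I\tau^2\ge1$. Equality requires $\ell$ to be linear, that is, $f_0$ to be normal.

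For (ii), let $n_j$ be the subcluster sizes. Given $(Y,\beta,A,u)$, the variance of $\mu$ is

$$u\Big/\Big\{\frac1v+\sum_j\frac{n_j}{1+cn_j}\Big\}\ge\frac{u}{CK}.$$

By Jensen's inequality, $\operatorname{Var}_D(\mu\mid Y)\ge1/\{CE_D(K/u\mid Y)\}$. When $\lambda=1$ and $k=0$, $\rho$ is the posterior, so Theorem 1 gives $E_D(K/u\mid Y)\le\langle\Psi\rangle=o_P(n)$. Thus $n\operatorname{Var}_D(\mu\mid Y)\to\infty$. With no covariates, Lemma 4 and Theorem 1 hold with the variable $t$ deleted, and the argument is the same. $\square$

As an example, some values of the limit in (i) are:

| $f_0$ | normal | logistic | $t_5$ | $t_3$ | Laplace | gamma, shape 3 |
|---|---|---|---|---|---|---|
| $1/(\mathcal I\tau^2)$ | $1$ | $9/\pi^2$ | $4/5$ | $1/2$ | $1/2$ | $1/3$ |

If $e_i$ is a random effect plus an independent $N(0,\sigma_0^2)$ error, then $\mathcal I\le1/\sigma_0^2$, so the limit lies between $\sigma_0^2/\tau^2$ and one. By Cramér's decomposition theorem, it equals one only if the random effect is normal or constant.

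## 3.6 Generalization

Lemma 1 was needed only because the base measure in (2) is scaled by $u$. Without that coupling, the Dirichlet process plays no special role.

**Theorem 4** *Assume (A1) and (A2), and keep the prior on $(\mu,\beta,u)$ in (2). Let $G$ be independent of $(\mu,\beta,u)$, with any fixed prior whose weak support contains $F_0$. Then Theorem 2, Corollary 1 and Theorem 3(i) hold for the resulting posterior.*

**Proof:** In place of (3), $M$ is a mixture over $\nu$ and the prior law of $\psi$ of the kernels $S^{-N}$, where now

$$S=B+|r-\nu\mathbf 1-\psi|^2/2,\qquad N=n/2+\kappa-1 .$$

The calculation leading to (5) gives

$$\Delta M/M=E_{t,r}(2\kappa/u-2B/u^2)\le\kappa^2/b-E_{t,r}(B/u^2).$$

So Lemma 2 holds with $\Psi=E_{t,r}(B/u^2)$. The symmetry of $M$, the bounds on its derivatives, and (4) are unchanged. The only other use of the prior on $G$ was in Lemma 4, where weak neighborhoods of $F_0$ needed positive probability. $\square$

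This covers a Dirichlet process with base measure $N(0,\sigma_\psi^2)$, as in Kyung *et al.* (2010), with or without independent proper priors on $m$ and $\sigma_\psi^2$. It also covers Pitman–Yor, Pólya tree and finite mixture priors whenever they have full weak support.

We next allow a fixed number $d\ge2$ of replicates:

$$Y_{ij}=\mu+x_{ij}'\beta+\psi_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,d .$$

Suppose that the covariates are bounded, and that the limits

$$\Sigma_B=\lim\frac1n\sum_i(\bar x_i-\bar x)(\bar x_i-\bar x)',\qquad\Sigma_W=\lim\frac1n\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)'$$

exist and have a positive definite sum.

**Theorem 5** *Let the data follow this model with $\beta=\beta_0$, iid $N(0,u_0)$ errors, and independent iid random effects from any distribution $G_0$ with finite variance. Absorb the true intercept into $G_0$. Use the prior (2), or a prior as in Theorem 4 with full weak support. Let $\ell$ and $\mathcal I$ be the score and Fisher information of $\psi_i+\bar\varepsilon_i$. Then Theorem 2 and Corollary 1 hold with $V=\mathcal I\Sigma_B+\Sigma_W/u_0$ and*

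$$\zeta_n=n^{-1/2}\sum_i\Big\{(\bar x_i-\bar x)\,\ell(\psi_i+\bar\varepsilon_i)+u_0^{-1}\sum_j(x_{ij}-\bar x_i)\varepsilon_{ij}\Big\}.$$

**Proof:** Rotate each subject's responses into $\sqrt d\,\bar Y_i$ and $d-1$ orthonormal contrasts. The first block follows (1), with the prior variances of $\mu$ and $\psi_i$ rescaled. The second block is a normal regression with $n^*=n(d-1)$ observations, design $X^*$, errors $e^*$ and residuals $r^*=e^*-X^*t$. We go through the changes that this block causes.

In (3), $S$ gains $|r^*|^2/2$ and $N$ gains $n^*/2$, as does the exponent in (4). With $\Delta$ acting on $(r,r^*)$, identity (5) is unchanged. Lemma 1 is conditional on $u$, so Lemmas 1 and 2 stand.

In Lemma 4, add the condition $|u-u_0|\le\epsilon$ to $U$. For the lower bound, use neighborhoods of $(0,u_0,G_0)$. The likelihood ratio of the second block exceeds $e^{-\gamma n}$ for all $(t,u)$ close enough to $(0,u_0)$, with probability tending to one. For the upper bound, add to $\Omega$ the conditions

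$$|X^{*\prime}e^*|\le n^{2/3},\qquad \big||e^*|^2/n^*-u_0\big|\le n^{-1/3}.$$

If $|t|>\epsilon'$, then on $\Omega$ one of $|Z'r|/|r|$ and $|X^{*\prime}r^*|/|r^*|$ exceeds $\sqrt n/C$. The second event is also exponentially unlikely under the model, since $r^*/|r^*|$ is uniform on a sphere. If $|t|\le\epsilon'$ and $\epsilon'$ is small enough, then $|r^*|^2/n^*$ is within $\epsilon/2$ of $u_0$ on $\Omega$. A chi-squared bound then disposes of $|u-u_0|>\epsilon$. The same estimates, with $k+1$ in the numerator, give $\langle|t|\rangle\to0$ in probability.

The proof of Theorem 1 applies to both blocks, with the $N(0,u_0)$ density in place of $f_0$ in the second.

In Step 1 of Theorem 2, $\nabla\Lambda$ has the extra term $n^{-1/2}X^{*\prime}s^*$, where $s^*$ is the fitted score of the second block. Replacing $s^*$ by $r^*/u_0$ produces the new parts of $\zeta_n$ and $V$. By (3), $s^*$ is a scalar multiple of $r^*$, so the error of this replacement has norm

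$$n^{-1/2}|s^*-r^*/u_0|\cdot|X^{*\prime}r^*|/|r^*| .$$

The first factor is at most $n^{-1/2}|s^*-e^*/u_0|+C|t|$, so its average under $\rho$ is $o_P(1)$. The second is $O_P(1)[h]$ uniformly in $h$, because $|r^*|$ is at least the norm of the least squares residual of the second block. So $T_n\to0$ in probability, and Step 2 is unchanged. $\square$

Generalized least squares with known variance components has limiting covariance $(\Sigma_B/\tau^2+\Sigma_W/u_0)^{-1}$, where $\tau^2=\operatorname{Var}(\psi_i+\bar\varepsilon_i)$. The gain over it therefore comes entirely from between-subject variation in the covariates.

# 4 Discussion

Under (A1) and (A2), the variance improvement for slopes is real, and it is the largest that a regular procedure can achieve. The Dirichlet model recovers the information in the shape of the disturbances that the normal model discards. When the disturbances are normal, it loses nothing to first order. The limit does not depend on $m$, $c$, $v$, $a$ or $b$.

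The intercept behaves in the opposite way. It is confounded with the center of $G$, and is learned only through the locations of the subclusters. The difficulty of interpreting it was pointed out by Li, Müller and Lin (2011). Theorem 3(ii) shows that in the intercept-only model, which was the main case studied by Kyung *et al.* (2009), the Dirichlet posterior variance of $\mu$ is eventually the larger one.

Some tail condition is necessary in model (2). Given $(A,u)$, the covariance of $Y$ is $u$ times a matrix with bounded diagonal, so $E_D(u\mid Y)\ge\max_iY_i^2/(Cn)$. Also,

$$\operatorname{Var}_D(\beta\mid Y)\ge E_D(u\mid Y)\,(X'X+I/v)^{-1}.$$

If $y^2P(|e_1|>y)\to\infty$, as for Cauchy disturbances, it follows that $n\operatorname{Var}_D(l'\beta\mid Y)\to\infty$ in probability for every $l\neq0$.

Our limits are for a fixed true distribution and come with no rate. We have not treated disturbances with infinite Fisher information, such as uniform or discrete ones. Unbalanced replicates, and the probit models in which the improvement was observed, are also outside our results.

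## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (2003). "Posterior Consistency for Semi-parametric Regression Problems." *Bernoulli* **9**, 291–312.

Antoniak, C. E. (1974). "Mixtures of Dirichlet Processes with Applications to Bayesian Nonparametric Problems." *Annals of Statistics* **2**, 1152–1174.

arXiv:2612.37389 (2026). "Posterior Consistency of Infinite Gaussian Mixtures with Kullback-Leibler Support." Preprint.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). "The Consistency of Posterior Distributions in Nonparametric Problems." *Annals of Statistics* **27**, 536–561.

Bickel, P. J. (1982). "On Adaptive Estimation." *Annals of Statistics* **10**, 647–671.

Bickel, P. J. and Kleijn, B. J. K. (2012). "The Semiparametric Bernstein–von Mises Theorem." *Annals of Statistics* **40**, 206–237.

Castillo, I. (2012). "A Semiparametric Bernstein–von Mises Theorem for Gaussian Process Priors." *Probability Theory and Related Fields* **152**, 53–99.

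Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). "The Semi-parametric Bernstein–von Mises Theorem for Regression Models with Symmetric Errors." *Statistica Sinica* **29**, 1465–1487.

Ferguson, T. S. (1973). "A Bayesian Analysis of Some Nonparametric Problems." *Annals of Statistics* **1**, 209–230.

Franssen, S., Nguyen, J. and van der Vaart, A. (2024). "The Bernstein–von Mises Theorem for Semiparametric Mixtures." arXiv:2412.00219.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). "Posterior Consistency of Dirichlet Mixtures in Density Estimation." *Annals of Statistics* **27**, 143–158.

Gill, J. and Casella, G. (2009). "Nonparametric Priors for Ordinal Bayesian Social Science Models: Specification and Estimation." *Journal of the American Statistical Association* **104**, 453–464.

Joag-Dev, K. and Proschan, F. (1983). "Negative Association of Random Variables with Applications." *Annals of Statistics* **11**, 286–295.

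Kyung, M., Gill, J. and Casella, G. (2009). "Characterizing the Variance Improvement in Linear Dirichlet Random Effects Models." *Statistics and Probability Letters* **79**, 2343–2350.

Kyung, M., Gill, J. and Casella, G. (2010). "Estimation in Dirichlet Random Effects Models." *Annals of Statistics* **38**, 979–1009.

Li, Y., Müller, P. and Lin, X. (2011). "Center-Adjusted Inference for a Nonparametric Bayesian Random Effect Distribution." *Statistica Sinica* **21**, 1201–1223.

Lo, A. Y. (1984). "On a Class of Bayesian Nonparametric Estimates: I. Density Estimates." *Annals of Statistics* **12**, 351–357.

Miller, J. W. and Harrison, M. T. (2014). "Inconsistency of Pitman–Yor Process Mixtures for the Number of Components." *Journal of Machine Learning Research* **15**, 3333–3370.

Rosa, P. (2026). "Semiparametric Bernstein–von Mises Theorems from Stein's Method." arXiv:2609.37939.

Schwartz, L. (1965). "On Bayes Procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **4**, 10–26.

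Stein, C. M. (1981). "Estimation of the Mean of a Multivariate Normal Distribution." *Annals of Statistics* **9**, 1135–1151.

Stone, C. J. (1975). "Adaptive Maximum Likelihood Estimators of a Location Parameter." *Annals of Statistics* **3**, 267–284.

Walker, S. and Hjort, N. L. (2001). "On Bayesian Consistency." *Journal of the Royal Statistical Society, Series B* **63**, 811–821.
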